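\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\End}{\mathrm{End}}

\title{Maximum Entropy and Sufficient Statistics\\ on Convex State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sufficient statistics for repeated experiments are studied on finite dimensional convex state spaces, where sufficiency means exact recovery by an affine map. Suppose that a family of interior states has a sufficient statistic that is recursive, i.e.\ compatible across sample sizes, and that stores $n$ observations in a convex set of dimension $O(n^k)$. We prove that the family consists of maximum entropy states for at most $k$ fixed linear constraints. The entropy is relative to a member of the family and is defined through measurements on many copies. The state space need not be spectral or symmetric. For invertible density matrices recursiveness is not needed, and we obtain a characterization: statistics of dimension $O(n^k)$ exist exactly when the constraints can be chosen to span, together with the identity, the Lie algebra of a compact group that is normalized by the prior. These results are convex and quantum versions of the Pitman--Koopman--Darmois theorem.
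\end{abstract}

\section{Introduction}

Jaynes \cite{Jaynes} proposed to describe a system by the state of largest entropy that agrees with a few mean values. This prescription contains two choices that call for an explanation, namely that the data are summarized by mean values and that the function to be optimized is the entropy. In this paper both are derived from the requirement that a large sample can be reduced without any loss of information.

In statistics such an explanation has been known since the 1930s. Darmois, Koopman and Pitman \cite{Darmois,Koopman,Pitman} showed, under regularity conditions, that a family of distributions with common support has a sufficient statistic of fixed dimension only if it lies in an exponential family. Discrete sample spaces were treated by Andersen \cite{Andersen}. Statistics that can be updated as new observations arrive were studied by Bahadur \cite{Bahadur}, and the families that they determine by Diaconis and Freedman \cite{DF} and by Lauritzen \cite{Lauritzen}. This theory rests on sample points and likelihood functions.

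In thermodynamics the total energy plays the role of the sufficient statistic, and Mandelbrot \cite{Mandelbrot} derived the canonical distribution from this point of view. Souriau \cite{Souriau} introduced Gibbs states in which the energy is replaced by the generators of a Lie group.

In quantum theory sufficient subalgebras were characterized by Petz \cite{Petz}, and their structure was described by Koashi and Imoto \cite{KI}. Jen\v{c}ov\'a and Petz \cite{JP} determined when a subalgebra is sufficient for a given exponential family. If the maps are only assumed to be positive, Jordan algebras take the place of matrix algebras, see van Luijk and Wilming \cite{LW}. Exact compression of many copies of an unknown mixed state was studied in \cite{YCE}. When a vanishing error is allowed, the size of the memory for a regular model is governed by its number of parameters \cite{YBCH}. We consider exact recovery, for which we know of no earlier quantum version of the Pitman--Koopman--Darmois theorem.

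Harremo\"es \cite{Harremoes} formulated sufficiency on an arbitrary convex set and imposed it on a regret function. He argued that, given three orthogonal states, this singles out the entropy and forces the convex set to be spectral. Spectral sets with strong symmetry belong to Jordan algebras \cite{BH}. That justification of maximum entropy is therefore confined to very special state spaces.

We keep his notion of sufficiency but apply it to samples, and we do not assume a regret function. The size of a statistic is the dimension of the convex set in which it is stored. A sum of $n$ bounded random vectors in $\mathbb{Z}^k$ takes $O(n^k)$ values, so dimension $O(n^k)$ is the counterpart of a $k$-dimensional statistic. Theorem \ref{thm:main} and Corollary \ref{cor:pkd} hold on every finite dimensional compact convex set. They show that interior states with a recursive sufficient statistic of this size are maximum entropy states for at most $k$ mean values. There is no likelihood function in this generality. Instead, the proof uses differential equations satisfied by everything that can be computed from the statistic.

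For invertible density matrices Theorem \ref{thm:quantum} removes the assumption of recursiveness and adds a converse. The exponent of growth equals the dimension of the smallest family of Souriau's type that contains the model, even if the data may be stored in an arbitrary convex set. In particular, states that do not commute require dimension of order at least $n^3$.

\section{Samples and sufficient statistics}

A \emph{state space} is a finite dimensional compact convex set $C$. As in \cite{Harremoes} we regard $C$ as the set of positive elements of trace $1$ in a vector space $V$, and we let $V_0$ denote the kernel of the trace $\Tr$. Interior points are understood relative to the affine hull of $C$, and $|\cdot|$ is a fixed Euclidean norm. An \emph{observable} is a linear functional on $V$. A \emph{test} is an affine function with values in $[0,1]$, and a \emph{measurement} $M$ is a finite list of tests with sum $1$. It maps a state $x$ to a probability vector $M(x)$.

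The state space of several copies is not determined by $C$. We only need the following properties.

\begin{definition}\label{def:samples}
A system of \emph{sample spaces} for $C$ is a sequence of compact convex sets $C_n\subseteq V^{\otimes n}$, with $C_1=C$ and $\Tr^{\otimes n}=1$ on $C_n$, such that
\begin{enumerate}
\item $C_n$ is invariant under permutations of the factors;
\item tensor products of states are states, and marginals of states are states;
\item the tensor product of a test on $C_n$ and a test on $C_l$ is a test on $C_{n+l}$.
\end{enumerate}
\end{definition}

The marginal $w^{[j]}$ of $w\in V^{\otimes n}$ is obtained by applying $\Tr$ to the last $n-j$ factors. Classical and quantum theory satisfy the definition, and so do the minimal and the maximal tensor powers of any state space. From now on a system of sample spaces is fixed. Since $C_n$ spans $V^{\otimes n}$, affine maps of $C_n$ into itself extend uniquely to linear maps that preserve the trace.

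\begin{definition}
The \emph{information divergence} of a state $y$ from an interior state $\sigma$ is
\[
D(y\Vert\sigma)=\sup_{n}\,\sup_{M}\,\frac1n\,\KL\left(M(y^{\otimes n})\,\Vert\, M(\sigma^{\otimes n})\right),
\]
where $M$ runs over the measurements on $C_n$ and $\KL(p\Vert q)=\sum_i p_i\ln(p_i/q_i)$. A state $x$ is a \emph{maximum entropy state} for the observables $a_1,\dots,a_m$ and the prior $\sigma$ if $D(x\Vert\sigma)\le D(y\Vert\sigma)$ for every $y\in C$ with $a_i(y)=a_i(x)$, $i=1,\dots,m$.
\end{definition}

On a simplex $D=\KL$. For density matrices $D(\rho\Vert\sigma)=\Tr\,\rho(\ln\rho-\ln\sigma)$ by the theorem of Hiai and Petz \cite{HP}. In general we do not assume that $D$ is convex or differentiable. The following lemma will be enough.

\begin{lemma}\label{lem:noise}
Let $\sigma$ be an interior state, and choose $\kappa$ such that $z\le\kappa\sigma$ for all $z\in C$. For $y,z\in C$ and $0\le\epsilon\le1$ we have
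\[
D\left((1-\epsilon)y+\epsilon z\,\Vert\,\sigma\right)\le D(y\Vert\sigma)+\kappa\epsilon .
\]
\end{lemma}

\begin{proof}
Put $\Gamma(w)=(1-\epsilon)w+\epsilon\,\Tr(w)z$. The map $\Gamma^{\otimes n}$ replaces a random set of factors by copies of $z$, so it maps $C_n$ into itself. From $\Gamma\sigma\le(1+\kappa\epsilon)\sigma$ we get $(\Gamma\sigma)^{\otimes n}\le(1+\kappa\epsilon)^n\sigma^{\otimes n}$. For a measurement $M$ on $C_n$ this gives
\[
\KL\left(M\Gamma^{\otimes n}(y^{\otimes n})\,\Vert\, M(\sigma^{\otimes n})\right)
\le \KL\left(M\Gamma^{\otimes n}(y^{\otimes n})\,\Vert\, M\Gamma^{\otimes n}(\sigma^{\otimes n})\right)+n\ln(1+\kappa\epsilon).
\]
Since $M\Gamma^{\otimes n}$ is a measurement, the right hand side is at most $nD(y\Vert\sigma)+n\kappa\epsilon$.
\end{proof}

A \emph{model} is a non-empty set $S$ of interior states of $C$. The restriction to interior states corresponds to the classical assumption of a common support. Following \cite{Harremoes}, an affine map $\Phi$ from $C_n$ to a convex set $K$ is \emph{sufficient} for $S$ if there is an affine map $\Psi:K\to C_n$ with $\Psi\Phi(x^{\otimes n})=x^{\otimes n}$ for all $x\in S$.

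Let $P$ denote the average over all permutations. The Ces\`aro means of the powers of $P\Psi\Phi P$ converge to an idempotent affine map of $C_n$ that ignores the order of the observations. It fixes every $x^{\otimes n}$, $x\in S$, and its linear rank is at most $\dim K+1$. For each sample size we may therefore work with idempotents. What the next definition adds is that the idempotents for different sample sizes fit together.

\begin{definition}\label{def:statistic}
A \emph{recursive statistic} is a sequence of affine maps $E_n:C_n\to C_n$ such that $E_n\pi=\pi E_n=E_n$ for every permutation $\pi$ of the factors, and
\begin{align}
E_N\,(E_n\otimes\id)&=E_N,\label{eq:in}\\
(E_n\otimes\id)\,E_N&=E_N\label{eq:out}
\end{align}
as linear maps on $V^{\otimes N}$ whenever $n\le N$. Its \emph{family} is
\[
\mathcal{E}=\left\{x\in\operatorname{int}C : E_n(x^{\otimes n})=x^{\otimes n}\text{ for all }n\right\},
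\]
and the statistic is \emph{sufficient} for a model $S$ if $S\subseteq\mathcal{E}$.
\end{definition}

The case $n=N$ says that $E_n$ is idempotent. The sample is stored in the convex set $E_n(C_n)$, which has dimension $\operatorname{rank}E_n-1$. Equation \eqref{eq:in} says that the first $n$ observations enter only through their summary, which corresponds to transitivity in the sense of \cite{Bahadur}. Equation \eqref{eq:out} says that a part of a reconstructed sample is unchanged if it is reconstructed again. Together they are the tower property of conditional expectations.

For an observable $a$ the \emph{sample mean} $\bar a_n$ is the linear functional on $V^{\otimes n}$ with $\bar a_n(x_1\otimes\dots\otimes x_n)=\frac1n\sum_i a(x_i)$ for $x_i\in C$. We say that $a$ is \emph{conserved} if $\bar a_n\circ E_n=\bar a_n$ for all $n$. The conserved observables form a vector space that contains $\Tr$. We choose a basis $\Tr,a_1,\dots,a_m$ and call $m$ the \emph{order} of the statistic. The definition of a recursive statistic does not require that any non-constant observable is conserved.

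\begin{example}\label{ex:basic}
(a) On any state space the average over all permutations is a recursive statistic. Its order is $m=\dim C$, and $\operatorname{rank}E_n=\binom{n+m}{m}$.

(b) Let $\sigma$ be a strictly positive distribution on a finite alphabet, and let $t$ map the alphabet into $\mathbb{Z}^k$. Let $E_n$ draw a new sample from $\sigma^{\otimes n}$ conditioned on the observed sum of the values of $t$. This recursive statistic has rank $O(n^k)$ and is sufficient for the distributions proportional to $\sigma e^{\theta\cdot t}$.

(c) For any state space, regard a pair as one observation, so that $n$ observations have the state space $C_{2n}$. Let $E_n$ shuffle the first members and the second members of the pairs independently. The family consists of the interior product states, and the conserved observables are those that depend only on the two marginals.
\end{example}

\section{Maximum entropy families}

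In this section $(E_n)$ is a recursive statistic with $\mathcal{E}\neq\emptyset$. We will study what it does to samples from a state $y$ that need not belong to $\mathcal{E}$. The output is examined with a measurement that separates states, as in the proofs of de Finetti's theorem in \cite{CFS,BL}.

Choose a simplex $B\supseteq C$ in the affine hull of $C$. Its barycentric coordinates form a measurement on $C$, and we label the outcomes by the vertices of $B$. Applied to each factor of a state $\omega\in C_N$, it gives random vertices $Y_1,\dots,Y_N$ with $\mathbb{E}[Y_1\otimes\dots\otimes Y_j]=\omega^{[j]}$. Put $Z_N=\frac1N\sum_iY_i$. If $\omega$ is symmetric, then for fixed $j$
\begin{equation}\label{eq:moments}
\mathbb{E}\left[Z_N^{\otimes j}\right]=\omega^{[j]}+O(1/N)
\end{equation}
uniformly in $\omega$, because only a fraction $O(1/N)$ of the terms in $Z_N^{\otimes j}$ have a repeated index. For $j=1$ there is no error term.

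Let $\mu_{N,y}$ denote the distribution of $Z_N$ when $\omega=E_N(y^{\otimes N})$. For a fixed $x\in\mathcal{E}$ we put
\[
f_N(y)=\int|z-x|^2\,d\mu_{N,y}(z),\qquad y\in C.
\]
These functions are bounded uniformly in $N$.

\begin{lemma}\label{lem:local}
For each $x\in\mathcal{E}$ there is a constant $c>0$ such that $f_N(y)\le c\left(|y-x|^2+1/N\right)$ for all $N$ and all $y$ in a fixed neighborhood of $x$.
\end{lemma}

\begin{proof}
Choose a simplex $\Delta\subseteq C$ with $x$ in its interior, and let $p(y)$ denote the barycentric coordinates of $y\in\Delta$. Let $P_y$ be the distribution of $(Y_1,\dots,Y_N)$ in the state $E_N(y^{\otimes N})$. It is the image of $p(y)^{\otimes N}$ under a Markov kernel that does not depend on $y$: prepare the given vertices of $\Delta$, apply $E_N$, and measure. The classical data processing inequality gives
\[
\KL(P_y\Vert P_x)\le N\,\KL\left(p(y)\Vert p(x)\right)\le c_1N|y-x|^2 .
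\]
Since $E_N(x^{\otimes N})=x^{\otimes N}$, the variables $Y_i$ are independent under $P_x$, and they are bounded with mean $x$. By Hoeffding's inequality there are constants $t>0$ and $c_2$ such that $\mathbb{E}_{P_x}\exp\left(tN|Z_N-x|^2\right)\le c_2$ for all $N$. The inequality $\mathbb{E}_P[U]\le\KL(P\Vert Q)+\ln\mathbb{E}_Q[e^U]$ now gives $tNf_N(y)\le c_1N|y-x|^2+\ln c_2$.
\end{proof}

The next lemma shows that, after a little smoothing, the output for large samples depends on the input only through the conserved observables.

\begin{lemma}\label{lem:transport}
Let $x\in\mathcal{E}$, and let $y$ be an interior state with $a_i(y)=a_i(x)$ for $i=1,\dots,m$. Let $\psi$ be a smooth function on $V_0$ with compact support, such that $x+\xi$ and $y+\xi$ are interior states for all $\xi$ in the support. Then
\[
\int\psi(\xi)\left(f_N(y+\xi)-f_N(x+\xi)\right)d\xi\to0\qquad\text{for }N\to\infty .
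\]
\end{lemma}

\begin{proof}
Let $W\subseteq V_0$ be the space of vectors on which all conserved observables vanish. We first prove that
\begin{equation}\label{eq:weak}
\int\chi(z)\,\partial_vf_N(z)\,dz\to0
\end{equation}
for every $v\in W$ and every smooth function $\chi$ with compact support in the interior of $C$.

Since $E_n$ is idempotent, an observable $a$ is conserved if and only if $\bar a_n$ vanishes on $\ker E_n$ for all $n$. Both $\bar a_n$ and $E_n$ are invariant under permutations, so it is enough to consider symmetric $w\in\ker E_n$, and for these $\bar a_n(w)=a(w^{[1]})$. Hence $W$ is spanned by the vectors $w^{[1]}$, where $n\ge1$ and $w\in\ker E_n$ is symmetric. By linearity we may assume that $v=w^{[1]}$ for one such $w$. As $E_n$ preserves the trace, $w^{[0]}=\Tr^{\otimes n}(w)=0$.

Let $N\ge n$. We can write $f_N(z)=L(z^{\otimes N})$, where $L$ is $E_N$ followed by a linear functional. Then $L$ is symmetric, and $L(w\otimes z^{\otimes(N-n)})=0$ by \eqref{eq:in}. For $z\in C$ put $Q_z(\xi)=\xi-\Tr(\xi)z$ and
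\[
w_j(z)=Q_z^{\otimes j}\left(w^{[j]}\right)\in V_0^{\otimes j}.
\]
These are polynomials in $z$ that do not depend on $N$, and $w_0=0$ and $w_1=v$. We write the identity on each of the $n$ factors of $w$ as $Q_z+z\,\Tr$ and expand. By symmetry
\[
0=\sum_{j=1}^n\binom nj L\left(w_j(z)\otimes z^{\otimes(N-j)}\right)
=\sum_{j=1}^n\binom nj\frac{\nabla^jf_N(z)\left[w_j(z)\right]}{N(N-1)\cdots(N-j+1)},
\]
where $\nabla^jf_N$ is the $j$th derivative along $V_0$. Thus
\[
\partial_vf_N(z)=-\frac1n\sum_{j=2}^n\binom nj\frac{\nabla^jf_N(z)\left[w_j(z)\right]}{(N-1)\cdots(N-j+1)} .
\]
Multiply by $\chi$, integrate, and move the derivatives on the right hand side from $f_N$ to $\chi w_j$ by partial integration. Since $f_N$ is uniformly bounded, the result is $O(1/N)$. This proves \eqref{eq:weak}.

Now take $v=y-x\in W$ and $\chi(z)=\int_0^1\psi(z-x-tv)\,dt$. By convexity the support of $\chi$ lies in the interior of $C$, and the integral in \eqref{eq:weak} equals the integral in the lemma.
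\end{proof}

\begin{theorem}\label{thm:main}
Let $C$ be a finite dimensional compact convex set with a system of sample spaces. Let $(E_n)$ be a recursive statistic whose family $\mathcal{E}$ is non-empty, and let $\Tr,a_1,\dots,a_m$ be a basis of the conserved observables.
\begin{enumerate}
\item For every prior $\sigma\in\mathcal{E}$, each $x\in\mathcal{E}$ is a maximum entropy state for $a_1,\dots,a_m$.
\item The map $(a_1,\dots,a_m):\mathcal{E}\to\mathbb{R}^m$ is injective, and its image has non-empty interior.
\item For every $n$ we have $\operatorname{rank}E_n\ge\binom{n+m}{m}$.
\end{enumerate}
\end{theorem}

The bound in part 3 is attained in Example \ref{ex:basic}(a).

\begin{proof}
\emph{Part 1.} Let $x,\sigma\in\mathcal{E}$, and let $y\in C$ satisfy $a_i(y)=a_i(x)$ for all $i$. Fix $0<\epsilon<1$. The state $y'=(1-\epsilon)y+\epsilon x$ is interior and satisfies the same constraints. Let $\psi$ be a smooth probability density on $V_0$ supported in $|\xi|\le\delta$. For small $\delta$, Lemmas \ref{lem:transport} and \ref{lem:local} give
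\[
\limsup_{N\to\infty}\int\psi(\xi)f_N(y'+\xi)\,d\xi
=\limsup_{N\to\infty}\int\psi(\xi)f_N(x+\xi)\,d\xi\le c\delta^2 .
\]
Letting $\delta$ tend to zero, we find $N_l\to\infty$ and states $y_l\to y'$ with $f_{N_l}(y_l)\to0$. Put $\omega_l=E_{N_l}(y_l^{\otimes N_l})$. By \eqref{eq:moments},
\begin{equation}\label{eq:ensembles}
\omega_l^{[j]}\to x^{\otimes j}\qquad\text{for every }j .
\end{equation}
For large $l$ we have $y_l=(1-\epsilon)y+\epsilon z_l$ with $z_l=x+(y_l-y')/\epsilon\in C$. Lemma \ref{lem:noise} then gives $D(y_l\Vert\sigma)\le D(y\Vert\sigma)+\kappa\epsilon$.

Let $M$ be a measurement on $C_j$. We obtain a measurement on $C_{N_l}$ by applying $E_{N_l}$ and then applying $M$ to each of $\lfloor N_l/j\rfloor$ disjoint blocks. In the state $\sigma^{\otimes N_l}$ the outcomes are independent with distribution $M(\sigma^{\otimes j})$, because $\sigma\in\mathcal{E}$. In the state $y_l^{\otimes N_l}$ each outcome has distribution $M(\omega_l^{[j]})$. The divergence from a product distribution is at least the sum of the divergences of the marginals, so
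\[
D(y\Vert\sigma)+\kappa\epsilon\ \ge\ D(y_l\Vert\sigma)\ \ge\ \frac{\lfloor N_l/j\rfloor}{N_l}\,\KL\left(M(\omega_l^{[j]})\,\Vert\,M(\sigma^{\otimes j})\right).
\]
By \eqref{eq:ensembles} and lower semicontinuity of $\KL$,
\[
D(y\Vert\sigma)+\kappa\epsilon\ \ge\ \frac1j\,\KL\left(M(x^{\otimes j})\,\Vert\,M(\sigma^{\otimes j})\right).
\]
We take the supremum over $M$ and $j$ and let $\epsilon$ tend to zero. This gives $D(y\Vert\sigma)\ge D(x\Vert\sigma)$.

\emph{Part 2.} If $x,x'\in\mathcal{E}$ have the same mean values, part 1 with the prior $x'$ gives $D(x\Vert x')\le D(x'\Vert x')=0$. Measurements separate states, so $x=x'$.

Let $X$ be the set of all $z\in V$ of trace $1$ such that $E_n(z^{\otimes n})=z^{\otimes n}$ for all $n$. It is a real algebraic set, and $\mathcal{E}=X\cap\operatorname{int}C$. For $y\in C$ let $\mu_y$ be a weak limit of a subsequence of $\mu_{N,y}$.

We claim that $\mu_y$ is concentrated on $X\cap B$. Let $p$ be a linear functional on $V^{\otimes n}$ with $p\circ E_n=0$. For $N\ge2n$, Equation \eqref{eq:out} shows that $p\otimes p$ vanishes on the marginal $(E_N(y^{\otimes N}))^{[2n]}$. By \eqref{eq:moments} we get $\int p(z^{\otimes n})^2\,d\mu_y(z)=0$. The set $X$ is the common zero set of the polynomials $p(z^{\otimes n})$, so the claim follows. For a conserved observable $a$ we have $\int a\,d\mu_{N,y}=\bar a_N(E_N(y^{\otimes N}))=a(y)$, and therefore
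\begin{equation}\label{eq:mean}
a(y)=\int_{X\cap B}a(z)\,d\mu_y(z).
\end{equation}

A real algebraic set is a finite disjoint union of smooth manifolds, called strata, such that the closure of each stratum is the union of that stratum and strata of lower dimension \cite[Sec.~9.1]{BCR}. Among the strata of $X$ that meet $\operatorname{int}C$ choose one of largest dimension, and let $x\in\mathcal{E}$ be a point on it. Near $x$ the set $X$ coincides with this stratum.

Suppose that a conserved observable $a$ vanishes at $x$ and on the tangent space of $X$ at $x$. Then $|a(z)|\le c'|z-x|^2$ for all $z\in X\cap B$ and some constant $c'$. By \eqref{eq:mean} and Lemma \ref{lem:local},
\[
|a(y)|\le c'\int|z-x|^2\,d\mu_y(z)\le cc'|y-x|^2
\]
for all states $y$ near $x$. Since $a$ is linear, $a=0$. It follows that no non-trivial combination of $a_1,\dots,a_m$ vanishes on the tangent space, since we could subtract a multiple of $\Tr$ to make it vanish at $x$ as well. Hence $(a_1,\dots,a_m):X\to\mathbb{R}^m$ is a submersion at $x$, and the image of $\mathcal{E}$ has interior points.

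\emph{Part 3.} By part 2, the $\binom{n+m}{m}$ monomials of degree $n$ in $\Tr,a_1,\dots,a_m$ are linearly independent as functions on $\mathcal{E}$. Each of them is a linear function of $z^{\otimes n}$. The vectors $z^{\otimes n}$, $z\in\mathcal{E}$, therefore span a space of at least this dimension, and they lie in the range of $E_n$.
\end{proof}

\begin{corollary}\label{cor:pkd}
Let $S$ be a model on a finite dimensional compact convex set, and assume that $S$ has a sufficient recursive statistic with
\[
\operatorname{rank}E_n<\binom{n+k+1}{k+1}
\]
for at least one $n$. This holds in particular if $\operatorname{rank}E_n=O(n^k)$. Then there is a list of at most $k$ observables that separates the states in $S$, and for which every $x\in S$ is a maximum entropy state for every prior $\sigma\in S$.
\end{corollary}

\begin{proof}
Part 3 of Theorem \ref{thm:main} gives $m\le k$, and parts 1 and 2 apply since $S\subseteq\mathcal{E}$.
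\end{proof}

On a general convex set we do not claim that the maximum entropy state is unique, and we do not know whether recursiveness can be dropped. For density matrices it can, as the next section shows.

\section{Density matrices, Lie groups and Jordan algebras}

Now let $C_n$ be the set of density matrices on $(\mathbb{C}^d)^{\otimes n}$. A model is then a non-empty set of invertible density matrices on $\mathbb{C}^d$. Observables are identified with Hermitian matrices, and $a^{(n)}=n\bar a_n$ is the sum of the $n$ copies of $a$.

\begin{definition}
Let $G$ be a closed connected group of unitary $d\times d$ matrices that contains the scalars $e^{it}$. Let $\mathfrak{g}$ be the space of Hermitian matrices $a$ with $e^{ita}\in G$ for all real $t$. Let $\sigma$ be an invertible density matrix with $\sigma^{it}G\sigma^{-it}=G$ for all real $t$. The density matrices of the form
\[
\exp(\ln\sigma+a),\qquad a\in\mathfrak{g},
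\]
form a \emph{Lie family} of dimension $\dim G-1$.
\end{definition}

These are the invertible maximum entropy states for the observables in $\mathfrak{g}$ and the prior $\sigma$. The condition on $\sigma$ is equivalent to $i[\ln\sigma,\mathfrak{g}]\subseteq\mathfrak{g}$, so any member of the family can serve as the prior. The group in the next lemma is generated by the cocycles that appear in Petz's criterion for sufficiency \cite{Petz,JP}. It was used to describe quantum experiments by Gu\c{t}\u{a} and Jen\v{c}ov\'a \cite{GJ}.

\begin{lemma}\label{lem:group}
Let $S$ be a model and let $\sigma\in S$. Let $G$ be the closed group generated by the scalars $e^{it}$ and the matrices $x^{it}\sigma^{-it}$, where $x\in S$ and $t\in\mathbb{R}$. Then $G$ and $\sigma$ define the smallest Lie family that contains $S$.
\end{lemma}

\begin{proof}
Put $u_t=x^{it}\sigma^{-it}$ and $a_x=\ln x-\ln\sigma$. The group $G$ is connected because its generators lie on curves through the identity. It is normalized by $\sigma^{is}$ because $\sigma^{is}u_t\sigma^{-is}=u_s^{-1}u_{s+t}$. Differentiation gives
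\begin{equation}\label{eq:ode}
u_t^{-1}\frac{d}{dt}u_t=i\,\sigma^{it}a_x\sigma^{-it}.
\end{equation}
For $t=0$ we get $a_x\in\mathfrak{g}$, so $S$ lies in the Lie family of $G$. Suppose that $S$ lies in a Lie family with group $G'$, and use $\sigma$ as its prior. Then the right hand side of \eqref{eq:ode} lies in the Lie algebra of $G'$ for all $t$. Hence $u_t\in G'$, and $G\subseteq G'$.
\end{proof}

The construction in the following proof is the decomposition of Koashi and Imoto \cite{KI} for the family at hand.

\begin{proposition}\label{prop:upper}
A Lie family of dimension $m$ has a sufficient recursive statistic that consists of completely positive maps and satisfies
\[
\binom{n+m}{m}\le\operatorname{rank}E_n=O(n^m).
\]
If $G$ has rank $r+1$, the statistic can be stored in $r\log_2n+O(1)$ bits and $\frac{m-r}{2}\log_2n+O(1)$ qubits.
\end{proposition}

\begin{proof}
Let $\mathcal{M}_n$ be the complex span of the matrices $g^{\otimes n}$, $g\in G$. It is a $*$-algebra that contains $a^{(n)}$ for all $a\in\mathfrak{g}$. If $H_\alpha$ are the inequivalent irreducible representations of $G$ that occur, then
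\[
(\mathbb{C}^d)^{\otimes n}=\bigoplus_\alpha H_\alpha\otimes H_\alpha',\qquad
\mathcal{M}_n=\bigoplus_\alpha\End(H_\alpha)\otimes1 .
\]
The commutator with $\ln\sigma^{\otimes n}$ is a derivation of $\mathcal{M}_n$, and every derivation of this algebra is inner. Thus $\ln\sigma^{\otimes n}=h+h'$, where $h$ and $h'$ are Hermitian, $h\in\mathcal{M}_n$, and $h'$ commutes with $\mathcal{M}_n$. For a member $x=\exp(\ln\sigma+a)$ of the family we get
\[
x^{\otimes n}=e^{h+a^{(n)}}e^{h'}=\bigoplus_\alpha\rho_{x,\alpha}\otimes\tau_\alpha ,
\]
with density matrices $\tau_\alpha$ that do not depend on $x$. Let $E_n$ measure $\alpha$ and replace the state on $H_\alpha'$ by $\tau_\alpha$. This map is completely positive, fixes $x^{\otimes n}$, and has rank $\dim\mathcal{M}_n$.

The adjoint $E_n^*$ is a conditional expectation onto $\mathcal{M}_n$ that preserves $\sigma^{\otimes n}$. It is therefore the orthogonal projection onto $\mathcal{M}_n$ for the inner product $\Tr(\sigma^{\otimes n}b^*c)$. Likewise $E_n^*\otimes\id$ is the orthogonal projection onto $\mathcal{M}_n\otimes\End((\mathbb{C}^d)^{\otimes(N-n)})$, which contains $\mathcal{M}_N$. This gives \eqref{eq:in} and \eqref{eq:out}. Permutations preserve the inner product and fix $\mathcal{M}_n$ pointwise, so $E_n\pi=\pi E_n=E_n$. All observables in $\mathfrak{g}$ are conserved, so the order is at least $m$, and the lower bound follows from Theorem \ref{thm:main}.

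The highest weight of $H_\alpha$ is a sum of $n$ weights of $\mathbb{C}^d$. It is thus a vector of length $O(n)$ in a lattice of rank $r+1$, and its restriction to the scalars is determined by $n$. Hence there are $O(n^r)$ labels $\alpha$. The group has $(m-r)/2$ positive roots, so Weyl's dimension formula gives $\dim H_\alpha=O(n^{(m-r)/2})$. These two bounds give the size of the memory, and $\dim\mathcal{M}_n=\sum_\alpha(\dim H_\alpha)^2=O(n^m)$.
\end{proof}

If the data are stored in an arbitrary convex set, the map $\Psi\Phi$ is positive but need not be completely positive. This is where Jordan algebras enter. The next lemma is known in essence \cite{ES,LW}, and we include the proof. We write $b\circ c=\frac12(bc+cb)$.

\begin{lemma}\label{lem:jordan}
Let $E$ be a positive, trace preserving, idempotent map on the Hermitian matrices that fixes an invertible density matrix $\rho$. Then the range $J$ of $E^*$ is a Jordan subalgebra that contains $1$. The matrix $\tau=E(1)$ is positive and invertible, it commutes with $J$, and the range of $E$ is $J\tau$.
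\end{lemma}

\begin{proof}
The map $E^*$ is positive and unital, so Kadison's inequality \cite{Kadison} gives $E^*(b^2)\ge E^*(b)^2$ for Hermitian $b$. For $b=j\in J$ both sides have the same mean value in the state $\rho$, so $E^*(j^2)=j^2$. Thus $J$ is a Jordan subalgebra.

The terms of first order in $t$ in Kadison's inequality for $j+tb$ give $E^*(j\circ b)=j\circ E^*(b)$. By duality $E(j\circ b)=j\circ E(b)$. Since $jbj=2j\circ(j\circ b)-j^2\circ b$, we also have $E(jbj)=jE(b)j$. If $j^2=1$ and $b=1$ this says that $\tau=j\tau j$. Such elements span $J$, so $\tau$ commutes with $J$. From $1\ge\rho$ we get $\tau\ge\rho$. Finally $E(j)=j\circ\tau=j\tau$, so $J\tau$ lies in the range of $E$, and the two spaces have the same dimension.
\end{proof}

We will use the following facts about a simple Jordan algebra of Hermitian matrices and the complex algebra that it generates \cite[Chs.~6 and 7]{HOS}.
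\begin{description}
\item[Matrix type] If it is isomorphic to $\mathbb{R}$, the generated algebra is $\mathbb{C}$. If it is isomorphic to the Hermitian $q\times q$ matrices, $q\ge3$, over the real numbers, the complex numbers or the quaternions, the generated algebra is a quotient of $M_q(\mathbb{C})$, $M_q(\mathbb{C})\oplus M_q(\mathbb{C})$ or $M_{2q}(\mathbb{C})$, respectively. In each case the dimension grows by at most a factor $4$.
\item[Spin type] Otherwise it is a spin factor. Every element has at most two eigenvalues on the range of the unit. The generated algebra is a quotient of a Clifford algebra and has at most two simple blocks.
\end{description}
A spin factor can generate an algebra of exponentially larger dimension. The main point in the next proof is that large spin factors do not occur.

\begin{theorem}\label{thm:quantum}
Let $S$ be a non-empty set of invertible $d\times d$ density matrices, and let $m$ be the dimension of the smallest Lie family that contains $S$. If an affine map from $C_n$ to any convex set $K$ is sufficient for $S$, then
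\[
\dim K+1\ \ge\ 2^{-m-2}\binom{n+m}{m}.
\]
Consequently, there are sufficient maps for $S$ into convex sets of dimension $O(n^k)$ if and only if $S$ is contained in a Lie family of dimension at most $k$.
\end{theorem}

\begin{proof}
Let $G$ and $\sigma$ be as in Lemma \ref{lem:group}, and let $E_n$ and $\mathcal{M}_n$ be as in the proof of Proposition \ref{prop:upper}. Let $\Phi:C_n\to K$ be sufficient with recovery map $\Psi$, and let $E$ be the limit of the Ces\`aro means of the powers of $\Psi\Phi E_n$. Then $E$ satisfies the assumptions of Lemma \ref{lem:jordan} and fixes $x^{\otimes n}$ for all $x\in S$. Its Jordan algebra $J$ satisfies $\dim J\le\dim K+1$, and $J\subseteq\mathcal{M}_n$ because $E=EE_n$.

By Lemma \ref{lem:jordan} we have $x^{\otimes n}=j_x\tau$ for $x\in S$, with $j_x\in J$ positive and invertible. With $a_x=\ln x-\ln\sigma$ it follows that
\[
a_x^{(n)}=\ln j_x-\ln j_\sigma\in J,\qquad
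\left(x^{it}\sigma^{-it}\right)^{\otimes n}=j_x^{it}j_\sigma^{-it}.
\]
The second equation shows that the complex algebra generated by $J$ contains $g^{\otimes n}$ for all $g\in G$, so it equals $\mathcal{M}_n$. Write $J=\bigoplus_\nu J_\nu$ as a sum of simple ideals. Their units are orthogonal projections, so $\mathcal{M}_n$ is the direct sum of the algebras generated by the $J_\nu$. An ideal of matrix type contributes at most $4\dim J_\nu$ to $\dim\mathcal{M}_n$.

Assume that $J_\nu$ is a spin factor, and let $\End(H_\alpha)$ be one of the blocks that it generates. For $b\in\mathfrak{g}$ let $\hat b$ denote the action of $b^{(n)}$ on $H_\alpha$. Since $a_x^{(n)}\in J$, the operator $\hat a_x$ has at most two eigenvalues. Conjugation by $g^{\otimes n}$ and by $(\sigma^{it})^{\otimes n}$ are inner automorphisms of $\mathcal{M}_n$. Hence $\hat b$ has at most two eigenvalues for every $b$ of the form
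\begin{equation}\label{eq:conjugates}
b=g\,\sigma^{it}a_x\sigma^{-it}g^{-1},\qquad g\in G,\quad t\in\mathbb{R},\quad x\in S .
\end{equation}
The real span of these elements is a subspace of $\mathfrak{g}$ that is invariant under conjugation by $G$, so it is closed under $i[\cdot,\cdot]$. Choose a basis $b_1,\dots,b_l$ of it among the elements \eqref{eq:conjugates}. Then $l\le m+1$.

By the differential equation \eqref{eq:ode}, the unital algebra generated by $\hat b_1,\dots,\hat b_l$ contains the action of every $x^{it}\sigma^{-it}$ on $H_\alpha$. It therefore contains the action of $G$ and equals $\End(H_\alpha)$. The commutation relations allow us to reorder products, so this algebra is spanned by the monomials $\hat b_1^{k_1}\cdots\hat b_l^{k_l}$. Each $\hat b_i$ satisfies a quadratic equation, so the exponents $0$ and $1$ are enough. Thus $\dim\End(H_\alpha)\le2^{m+1}$, and $J_\nu$ contributes at most $2^{m+2}$ to $\dim\mathcal{M}_n$.

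Adding the contributions and using Proposition \ref{prop:upper}, we get
\[
\binom{n+m}{m}\le\dim\mathcal{M}_n\le2^{m+2}\dim J\le2^{m+2}(\dim K+1).
\]
Dimension $O(n^k)$ therefore implies $m\le k$, and the converse is Proposition \ref{prop:upper}.
\end{proof}

In the classical case every maximum entropy family with one integer valued constraint has a sufficient statistic of dimension $O(n)$, by Example \ref{ex:basic}(b). The last result shows how far this is from being true for density matrices.

\begin{corollary}
Let $\rho$ and $\sigma$ be invertible $d\times d$ density matrices, and let $\Phi_n:C_n\to K_n$ be sufficient for $\{\rho,\sigma\}$.
\begin{enumerate}
\item If $\rho$ and $\sigma$ do not commute, then $\dim K_n$ grows at least as a constant times $n^3$.
\item Assume that the ratios $\sigma_i/\sigma_j$, $i\ne j$, of the eigenvalues of $\sigma$ are pairwise different, and that $\ln\rho$ has no zero off-diagonal entry in an eigenbasis of $\sigma$. Then $\dim K_n$ grows at least as a constant times $n^{d^2-1}$, which is the order obtained by merely forgetting the order of the observations.
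\end{enumerate}
\end{corollary}

\begin{proof}
Let $G$ be the group of the model $\{\rho,\sigma\}$. The center of $G$ contains the scalars, and a non-zero semisimple Lie algebra has dimension at least $3$. If $m\le2$, then $G$ is therefore a torus. A connected group of automorphisms of a torus is trivial, so $\ln\sigma$ commutes with $\mathfrak{g}$, and hence with $\ln\rho$. Under the assumption of part 1 we thus have $m\ge3$.

Under the assumptions of part 2, the complex span of $\mathfrak{g}$ contains $\ln\rho-\ln\sigma$ and is invariant under the commutator with $\ln\sigma$. The off-diagonal matrix units are eigenvectors of this commutator with distinct non-zero eigenvalues, so the span contains each of them. They generate the Lie algebra of all matrices of trace zero, so $m=d^2-1$. Both claims now follow from Theorem \ref{thm:quantum}.
\end{proof}

\begin{thebibliography}{99}
\small

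\bibitem{Jaynes} E.~T. Jaynes, Phys. Rev. \textbf{106}, 620--630 and \textbf{108}, 171--190 (1957).

\bibitem{Darmois} G.~Darmois, C. R. Acad. Sci. Paris \textbf{200}, 1265--1266 (1935).

\bibitem{Koopman} B.~O. Koopman, Trans. Amer. Math. Soc. \textbf{39}, 399--409 (1936).

\bibitem{Pitman} E.~J.~G. Pitman, Proc. Cambridge Philos. Soc. \textbf{32}, 567--579 (1936).

\bibitem{Andersen} E.~B. Andersen, J. Amer. Statist. Assoc. \textbf{65}, 1248--1255 (1970).

\bibitem{Bahadur} R.~R. Bahadur, Ann. Math. Statist. \textbf{25}, 423--462 (1954).

\bibitem{DF} P.~Diaconis and D.~Freedman, ``Partial exchangeability and sufficiency,'' in \emph{Statistics: Applications and New Directions} (Indian Statistical Institute, Calcutta, 1984), pp.~205--236.

\bibitem{Lauritzen} S.~L. Lauritzen, \emph{Extremal Families and Systems of Sufficient Statistics} (Springer, 1988).

\bibitem{Mandelbrot} B.~Mandelbrot, Ann. Math. Statist. \textbf{33}, 1021--1038 (1962).

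\bibitem{Souriau} J.-M. Souriau, \emph{Structure des syst\`emes dynamiques} (Dunod, 1970).

\bibitem{Petz} D.~Petz, Commun. Math. Phys. \textbf{105}, 123--131 (1986).

\bibitem{KI} M.~Koashi and N.~Imoto, Phys. Rev. A \textbf{66}, 022318 (2002).

\bibitem{JP} A.~Jen\v{c}ov\'a and D.~Petz, Commun. Math. Phys. \textbf{263}, 259--276 (2006).

\bibitem{LW} L.~van Luijk and H.~Wilming, ``Sufficiency and Petz recovery for positive maps,'' (2026), arXiv:2604.08380.

\bibitem{YCE} Y.~Yang, G.~Chiribella, and D.~Ebler, Phys. Rev. Lett. \textbf{116}, 080501 (2016).

\bibitem{YBCH} Y.~Yang, G.~Bai, G.~Chiribella, and M.~Hayashi, IEEE Trans. Inform. Theory \textbf{64}, 4766--4783 (2018).

\bibitem{Harremoes} P.~Harremo\"es, ``Maximum entropy and sufficiency,'' (2016), arXiv:1607.02259.

\bibitem{BH} H.~Barnum and J.~Hilgert, J. Lie Theory \textbf{30}, 315--344 (2020).

\bibitem{HP} F.~Hiai and D.~Petz, Commun. Math. Phys. \textbf{143}, 99--114 (1991).

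\bibitem{CFS} C.~M. Caves, C.~A. Fuchs, and R.~Schack, J. Math. Phys. \textbf{43}, 4537--4559 (2002).

\bibitem{BL} J.~Barrett and M.~Leifer, New J. Phys. \textbf{11}, 033024 (2009).

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry} (Springer, 1998).

\bibitem{GJ} M.~Gu\c{t}\u{a} and A.~Jen\v{c}ov\'a, Commun. Math. Phys. \textbf{276}, 341--379 (2007).

\bibitem{ES} E.~G. Effros and E.~St{\o}rmer, Math. Scand. \textbf{45}, 127--138 (1979).

\bibitem{Kadison} R.~V. Kadison, Ann. of Math. \textbf{56}, 494--503 (1952).

\bibitem{HOS} H.~Hanche-Olsen and E.~St{\o}rmer, \emph{Jordan Operator Algebras} (Pitman, 1984).

\end{thebibliography}

\end{document}
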